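# Set Membership identification of contracting nonlinear systems: optimal simulation and experiment length

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonlinear Set Membership identification gives models that are optimal one step ahead. Such models are mostly used in simulation, where they may be unstable. This paper treats the simulation problem directly, for single-output systems that contract in an unknown metric, with known Lipschitz constants, known rate $\lambda<1$ and bounded noise. For the class of all such systems, with unrestricted state space, one linear program and an explicit min-plus recursion give an exact validation test and the tightest output bounds for every initial regressor, input and horizon. The central model has minimal guaranteed simulation error over this class and itself contracts at rate $\lambda$.

The experiment length needed for simulation accuracy $\delta$ is then evaluated for contracting regression systems of given order, started at rest, with $m$ bounded inputs and output noise below a fixed fraction of $\delta$. With online input design it is $\delta^{-(n+m)}$ up to a logarithmic factor, where $n$ is the number of past values in the regressor. If the input is designed in $R$ rounds and the regressor contains a past input, its logarithm is asymptotic to $m\ln^2(1/\delta)/(2R\ln(1/\lambda))$ for $R=o(\ln(1/\delta))$. In that case no open-loop input of polynomial length works for the whole class, and order $\ln(1/\delta)$ rounds are necessary and sufficient for polynomial length.

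*Keywords:* System identification; Nonlinear systems; Set Membership; Simulation error; Stability; Experiment design; Sample complexity

## 1. Introduction

Let a discrete-time system be governed by the regression

$$y_{t+1}=f_o(w_t,u_t),\qquad w_t=[y_t\ \dots\ y_{t-n_y+1}\ \ u_{t-1}\ \dots\ u_{t-n_u}],\tag{1}$$

where $y_t\in\mathbb R$, $u_t\in U=[0,1]^m$, $n_y\ge1$ and $n_u\ge0$. The regressor $w_t$ lies in $W=\mathbb R^{n_y}\times U^{n_u}$, which has dimension $n=n_y+mn_u$. The function $f_o$ is unknown, and a finite noisy record is given.

Milanese and Novara (2004) assumed only bounds on the noise and on the gradient of $f_o$. They obtained a validation test, the tightest bounds on $f_o$, and an estimate of minimal guaranteed error, all in closed form. These results concern one step of (1). Their examples, however, judge models by simulation, where the model is fed its own past outputs. There the optimal estimate can oscillate although the system is stable, and the iterated bounds can diverge (see Section 8). Their paper closes with three open problems: stability of the identified models, excitation conditions, and complexity.

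Several approaches to stability have followed. Milanese and Novara (2005) gave sufficient conditions for a bounded simulation error. Lauricella and Fagiano (2020) obtained infinite-horizon bounds for linear systems. Tobenkin, Manchester and Megretski (2017) and Revay, Wang and Manchester (2024) constructed parametric families of contracting models, which are fitted through convex upper bounds or local search. To our knowledge, no method attains the least guaranteed simulation error over a nonparametric class of contracting state-space systems.

Input design has been studied for linear systems (van Waarde, 2022; Shakouri, van Waarde, & Camlibel, 2026) and for nonlinear systems with known basis functions (Mania, Jordan, & Recht, 2022; Musavi, Guo, Dullerud, & Li, 2024). Karimshoushtari and Novara (2020) proposed an online design for the Set Membership setting. Dahleh, Sontag, Tse and Tsitsiklis (1995) treated general fading-memory operators. With exponentially fading memory, describing such a Lipschitz operator to accuracy $\delta$ takes $\exp(\Theta(\ln^2(1/\delta)))$ bits (Pan, Hutter, & Bölcskei, 2024). A system of the form (1) is a much smaller object, so one may hope that a well-chosen input of polynomial length identifies it. We show that in general it does not.

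This paper addresses the three problems under the assumption that any two trajectories satisfy

$$|y_k-y'_k|\le\gamma\lambda^k\|w_0-w'_0\|+\beta\sum_{i<k}\lambda^{k-1-i}\|u_i-u'_i\|,\qquad k\ge0.\tag{2}$$

Here $\gamma\ge1$, $\beta>0$ and $0<\lambda<1$ are known, and $\|\cdot\|$ is the maximum norm. No Lyapunov function or contraction metric is given, and the one-step gain $\gamma\lambda$ may be large. There are two main results.

The first (Theorems 1–3) is the exact solution of the worst-case simulation problem when the state space is left free. An explicit contracting model is optimal for every data set that validates the assumptions, simultaneously for all inputs and horizons. The class considered contains every regression system satisfying (2). For that subclass the bounds remain valid, but we do not claim that they are the tightest ones.

The second (Theorems 4 and 5) concerns the regression systems themselves, started at rest and with noise small relative to the desired accuracy. It gives an excitation condition and the shortest experiment length, up to lower-order factors. When $n_u\ge1$, designing the input in a fixed number $R$ of rounds reduces this length to essentially the $R$th root of its superpolynomial open-loop value, and no further. The model of the first result attains all the upper bounds.

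Some ingredients are classical. The model combines the extension formula of McShane (1934) with the Fréchet–Kuratowski embedding of a metric space. Bounding a response by splicing recorded transitions is due to Fonteneau, Murphy, Wehenkel and Ernst (2013). Tang, Feng, Zhang, Peng and Liu (2020) found extremal Lipschitz value functions for one policy in a known metric. The pseudometrics used below are related to bisimulation metrics (Ferns, Panangaden, & Precup, 2004) and to quantitative algebras (Mardare, Panangaden, & Plotkin, 2016). What is new is that splicing, with distances inferred from the data, is exact and is realized by a system of the prior class.

The online design follows the idea of metric exploration (Kakade, Kearns, & Langford, 2003). The lower bound uses a combination lock, a device of Moore (1956). Lower bounds on design rounds are also known for finite-horizon reinforcement learning (Huang et al., 2022). Here the lock must be a contracting regression of fixed order, and it must match the upper bound in the leading constant.

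Section 2 formulates the problem. Section 3 gives the validation test and the optimal bounds, and Section 4 the optimal model. Sections 5 and 6 deal with excitation and experiment length. Section 7 lists the steps of the method, and Section 8 contains two examples.

## 2. The SM approach to simulation

A *system* is a tuple $S=(X,d,\psi,F,h)$. Here $(X,d)$ is a pseudometric space of states, $\psi:W\to X$ assigns a state to a regressor, $F:X\times U\to X$ updates the state, and $h:X\to\mathbb R$ gives the output. This is the structure of encoder-based state-space models (Beintema, Schoukens, & Tóth, 2023), with no restriction on dimension or functional form.

A *word* is a finite, possibly empty, input sequence $v$. Its length is $|v|$, and juxtaposition denotes concatenation. The *response* $y_S(w,v)$ is the output reached by starting from $\psi(w)$ and applying $v$.

**Prior assumptions on the system.** $S$ belongs to the class $\mathscr S$ of systems such that, for all values of the arguments,

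$$\begin{aligned}d(\psi(w),\psi(w'))&\le\gamma\|w-w'\|,\\ d(F(x,u),F(x',u'))&\le\lambda\, d(x,x')+\beta\|u-u'\|,\\ |h(x)-h(x')|&\le d(x,x').\end{aligned}\tag{3}$$

The data are $\tilde y_t\in\mathbb R$ and $\tilde w_t\in W$ for $0\le t\le T$, and $u_t\in U$ for $0\le t<T$, with $T\ge1$.

**Prior assumptions on noise.** For given finite bounds $\rho_t,\sigma_t,\varepsilon_t\ge0$, there are states $x_0,\dots,x_T$ with

$$d(x_t,\psi(\tilde w_t))\le\rho_t,\qquad d(x_{t+1},F(x_t,u_t))\le\sigma_t,\qquad|h(x_t)-\tilde y_t|\le\varepsilon_t.\tag{4}$$

The bound $\rho_t$ covers regressor noise and any memory that the regressor misses. The bound $\sigma_t$ covers process noise, and a large value of it marks a break between records.

Iterating (3) shows that every system in $\mathscr S$ satisfies (2). Conversely, let $\mathscr F$ be the class of regression systems (1) that satisfy (2), and write $y_f(w,v)$ for their responses.

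**Lemma 1.** *Every $f\in\mathscr F$ belongs to $\mathscr S$, with $X=W$, $\psi$ the identity, $F$ the regressor update, $h$ the first entry, and*

$$d(w,w')=\sup_v\lambda^{-|v|}\,|y_f(w,v)-y_f(w',v)|.$$

*If inputs are known exactly and outputs within $\varepsilon$, then (4) holds with*

$$\rho_t=\gamma\varepsilon,\qquad\sigma_t=0,\qquad\varepsilon_t=\varepsilon.\tag{5}$$

**Proof.** By (2), $d(w,w')\le\gamma\|w-w'\|$. The empty word gives the inequality for $h$. For every word $v$, the definition of $d$ and (2) give

$$|y_f(w,uv)-y_f(w',u'v)|\le\lambda^{|v|+1}d(w,w')+\beta\lambda^{|v|}\|u-u'\|,$$

which is the inequality for $F$. For (5), take $x_t=w_t$. □

**Definition 1 (Feasible Systems Set).** $FSS^T$ is the class of all $S\in\mathscr S$ for which (4) holds with some states $x_t$. The prior assumptions are *validated* if it is not empty.

An *estimate* is any real function $\hat y$ on the set $Q$ of pairs $(w,v)$. Errors are measured by a seminorm $\|\cdot\|_Q$, possibly taking the value $\infty$, which is *monotone*: $|g|\le|g'|$ implies $\|g\|_Q\le\|g'\|_Q$. Examples are the error at one pair, the supremum over all inputs and horizons, and $L_p$ averages over initial regressors, inputs and times.

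**Definition 2 (Simulation error and optimality).** The guaranteed simulation error and the radius of information are

$$E(\hat y)=\sup_{S\in FSS^T}\|y_S-\hat y\|_Q,\qquad r_I=\inf_{\hat y}E(\hat y).$$

An estimate is *optimal* if $E(\hat y)=r_I$.

This is optimality for the data actually observed, called local optimality by Milanese and Novara (2004).

## 3. Validation and optimal simulation bounds

The metric $d$ is unknown, but the data limit the distances between the recorded states. Let $\mathscr P$ be the set of symmetric nonnegative matrices $(P_{st})_{0\le s,t\le T}$ with zero diagonal such that

$$\begin{aligned}P_{st}&\le P_{si}+P_{it},\\ P_{st}&\le\gamma\|\tilde w_s-\tilde w_t\|+\rho_s+\rho_t,\\ P_{s+1,t+1}&\le\lambda P_{st}+\beta\|u_s-u_t\|+\sigma_s+\sigma_t\qquad(s,t<T).\end{aligned}\tag{6}$$

**Lemma 2.** *$\mathscr P$ has an entrywise greatest element $D$. It is the solution of the linear program $\max_{P\in\mathscr P}\sum_{s,t}P_{st}$. If $S\in\mathscr S$ and the states $x_t$ satisfy the first two conditions in (4), then $d(x_s,x_t)\le D_{st}$.*

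**Proof.** The set $\mathscr P$ is compact and contains $0$. The right sides of (6) are nondecreasing in $P$, so $\mathscr P$ is closed under entrywise maxima. A maximizer of the sum therefore dominates every element. By (3), (4) and the triangle inequality, the matrix $d(x_s,x_t)$ lies in $\mathscr P$. □

On $\mathbb R^{T+1}$, with the maximum norm and coordinates $j=0,\dots,T$, define

$$\begin{aligned}\psi^*(w)_j&=\min_{0\le s\le T}\big(\gamma\|w-\tilde w_s\|+\rho_s+D_{sj}\big),\\ F^*(z,u)_j&=\min_{0\le s<T}\big(\lambda z_s+\beta\|u-u_s\|+\sigma_s+D_{s+1,j}\big),\end{aligned}\tag{7}$$

and the output maps

$$\overline h(z)=\min_j(\tilde y_j+\varepsilon_j+z_j),\qquad\underline h(z)=\max_j(\tilde y_j-\varepsilon_j-z_j),\qquad h_c=\tfrac12(\overline h+\underline h).\tag{8}$$

Let $\overline S$, $\underline S$ and $S_c$ be the systems with dynamics (7) and these three outputs. Denote their responses by $\overline y$, $\underline y$ and $y_c$. As the proof of Theorem 2 shows, the coordinate $z_j$ bounds the distance between the present state of the plant and its state at time $j$ of the record.

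**Theorem 1.** *The prior assumptions are validated if and only if*

$$|\tilde y_s-\tilde y_t|\le D_{st}+\varepsilon_s+\varepsilon_t\qquad\text{for all }s,t.\tag{9}$$

*In this case $\overline S$, $\underline S$ and $S_c$ belong to $FSS^T$.*

**Proof.** For $S\in FSS^T$ we have $|h(x_s)-h(x_t)|\le d(x_s,x_t)\le D_{st}$, which gives (9).

Conversely, assume (9). Minima, maxima and averages preserve Lipschitz bounds, so the three systems satisfy (3). We verify (4) for the states $\zeta^t=(D_{t0},\dots,D_{tT})$.

In $\psi^*(\tilde w_t)_j$, the term $s=t$ equals $D_{tj}+\rho_t$. By (6), every term satisfies

$$\gamma\|\tilde w_t-\tilde w_s\|+\rho_s+D_{sj}\ge D_{ts}-\rho_t+D_{sj}\ge D_{tj}-\rho_t.$$

Hence $\|\psi^*(\tilde w_t)-\zeta^t\|\le\rho_t$.

In $F^*(\zeta^t,u_t)_j$, the term $s=t$ equals $D_{t+1,j}+\sigma_t$. By (6), every term satisfies

$$\lambda D_{ts}+\beta\|u_t-u_s\|+\sigma_s+D_{s+1,j}\ge D_{t+1,s+1}-\sigma_t+D_{s+1,j}\ge D_{t+1,j}-\sigma_t.$$

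Hence $\|F^*(\zeta^t,u_t)-\zeta^{t+1}\|\le\sigma_t$.

In $\overline h(\zeta^t)$, the term $j=t$ equals $\tilde y_t+\varepsilon_t$. By (9), every term is at least $\tilde y_t-\varepsilon_t$. Thus $|\overline h(\zeta^t)-\tilde y_t|\le\varepsilon_t$. The same holds for $\underline h$ by symmetry, and for $h_c$ by averaging. □

From now on, (9) is assumed.

**Theorem 2.** *For every initial regressor $w$ and every word $v$,*

$$\max_{S\in FSS^T}y_S(w,v)=\overline y(w,v),\qquad\min_{S\in FSS^T}y_S(w,v)=\underline y(w,v).$$

**Proof.** Fix $S\in FSS^T$ with states $x_t$ as in (4). Say that $z\in\mathbb R^{T+1}$ *dominates* $x\in X$ if $d(x,x_j)\le z_j$ for all $j$.

The triangle inequality through $\psi(\tilde w_s)$ and $x_s$, together with Lemma 2, gives

$$d(\psi(w),x_j)\le\gamma\|w-\tilde w_s\|+\rho_s+D_{sj}$$

for every $s$. So $\psi^*(w)$ dominates $\psi(w)$.

If $z$ dominates $x$, the triangle inequality through $F(x_s,u_s)$ and $x_{s+1}$ gives

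$$d(F(x,u),x_j)\le\lambda z_s+\beta\|u-u_s\|+\sigma_s+D_{s+1,j}$$

for every $s<T$. So $F^*(z,u)$ dominates $F(x,u)$.

By induction, the final state $z$ of (7) dominates the final state $x$ of $S$. Then $|h(x)-\tilde y_j|\le z_j+\varepsilon_j$ for all $j$, that is, $\underline h(z)\le h(x)\le\overline h(z)$. Both bounds are attained, because $\overline S$ and $\underline S$ are feasible by Theorem 1. □

## 4. Optimal algorithm and stable model

Put $r=(\overline y-\underline y)/2$. The same two feasible systems attain the bounds at every pair $(w,v)$. This is why a single model is optimal for all the error measures of Section 2.

**Theorem 3.** *Let the prior assumptions be validated.*

(i) *For every monotone seminorm, $y_c$ is optimal and $E(y_c)=r_I=\|r\|_Q$.*

(ii) *The model $S_c$ is consistent with the data, contracts at rate $\lambda$ in the maximum norm, and satisfies (2) with the prior constants $\gamma,\beta,\lambda$.*

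(iii) *Building $S_c$ requires one linear program with $O(T^2)$ variables and $O(T^3)$ constraints. For fixed $n$ and $m$, each simulation step takes $O(T^2)$ operations, including the evaluation of $r$.*

**Proof.** By Theorem 2, $|y_S-y_c|\le r$ for all $S\in FSS^T$, so $E(y_c)\le\|r\|_Q$. Since $\overline S$ and $\underline S$ are feasible, any estimate satisfies

$$2\|r\|_Q\le\|\overline y-\hat y\|_Q+\|\hat y-\underline y\|_Q\le2E(\hat y).$$

This proves (i). Part (ii) follows from $S_c\in FSS^T$, and (iii) is read from (6)–(8). □

Minimizing the output error over a parametric nonlinear family is generally a nonconvex problem. Over $\mathscr S$ it is convex.

**Corollary 1.** *Let $\sigma_t=0$. Consider the free runs $x_{t+1}=F(x_t,u_t)$ of systems in $\mathscr S$ that satisfy $d(x_t,\psi(\tilde w_t))\le\rho_t$. Their output records form exactly the polyhedron*

$$\{y\in\mathbb R^{T+1}:\ |y_s-y_t|\le D_{st}\ \text{for all }s,t\}.$$

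*Hence minimizing a convex function of the output error over these runs is a convex program.*

**Proof.** Keep $\tilde w_t$, $u_t$ and $\rho_t$ fixed, so that $D$ is unchanged. Apply Theorem 1 with $y_t$ in place of $\tilde y_t$ and $\varepsilon_t=0$. □

**Remark.** Theorems 1 and 2 hold with any norms on $W$ and $U$, and they use no relation between $\tilde y_t$ and $\tilde w_t$. For $\rho_t=0$ and large $\sigma_t$, one has $D_{st}=\gamma\|\tilde w_s-\tilde w_t\|$. The upper bound for the empty word is then $\min_t(\tilde y_t+\varepsilon_t+\gamma\|w-\tilde w_t\|)$. After shifting the output index, this is the bound of Milanese and Novara (2004).

## 5. Input excitation

We return to regression systems. Put

$$\nu=\max(n_y,n_u),\qquad C=\max(\gamma,\beta)\lambda^{-\nu},\qquad M=C/(1-\lambda).$$

**Lemma 3.** *Any two trajectories of $f\in\mathscr F$ satisfy*

$$\|w_k-w'_k\|\le C\Big(\lambda^k\|w_0-w'_0\|+\sum_{i<k}\lambda^{k-1-i}\|u_i-u'_i\|\Big).\tag{10}$$

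**Proof.** For an entry $y_{k-l}$ with $l\le k$, use (2) and $l\le\nu$. An entry $u_{k-l}$ with $l\le k$ appears on the right with weight $C\lambda^{l-1}\ge1$. Any other entry is an entry of $w_0$. In that case $k<\nu$, so $C\lambda^k\ge1$. □

**Definition 3 (Excitation).** Let $A\subseteq W$ be invariant under (1) for all inputs. A record is *$\eta$-exciting on $A$* if every point of $A\times U$ is within $\eta$ of one of the true pairs $(w_t,u_t)$, $t<T$.

The definition involves single transitions only. It nevertheless controls the error at all horizons.

**Theorem 4.** *Let $f_o\in\mathscr F$, with inputs known exactly and outputs within $\varepsilon$, and use the bounds (5). If the record is $\eta$-exciting on $A$, then for all $w\in A$ and all words $v$,*

$$|y_{f_o}(w,v)-y_c(w,v)|\le r(w,v)\le\bar r,\qquad\bar r=\varepsilon+\frac{4\gamma(C\eta+\varepsilon)}{1-\lambda}.$$

**Proof.** The first inequality follows from Lemma 1 and Theorem 2.

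Let $v=v_0\cdots v_{k-1}$, and pick any $v_k\in U$. Let $\xi_i\in A$ be the regressors of $f_o$, and $z^i$ the states of (7), generated by $(w,v)$. For $0\le i\le k$, choose $t_i<T$ with $(w_{t_i},u_{t_i})$ within $\eta$ of $(\xi_i,v_i)$.

By (10), $\|w_{t_i+1}-\xi_{i+1}\|\le2C\eta$ for $i<k$. Hence $\|w_{t_i+1}-w_{t_{i+1}}\|\le3C\eta$, and (5) and (6) give

$$D_{t_i+1,\,t_{i+1}}\le3\gamma C\eta+4\gamma\varepsilon.$$

Put $\Delta=4\gamma(C\eta+\varepsilon)$. Taking $s=t_i$ in (7) and using $\beta\le\gamma C$, we obtain

$$z^0_{t_0}\le\gamma\eta+2\gamma\varepsilon\le\Delta,\qquad z^{i+1}_{t_{i+1}}\le\lambda z^i_{t_i}+\Delta.$$

So $z^k_{t_k}\le\Delta/(1-\lambda)$. Finally, (8) gives $r(w,v)\le\varepsilon+z^k_{t_k}$. □

The model $S_c$ has $T+1$ states. It also yields a stable model in regression form, whose order does not depend on $T$.

**Corollary 2.** *Under the assumptions of Theorem 4, fix $k$ with $\gamma\lambda^k<1$ and consider the regression*

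$$\hat y_{t+k}=y_c(\hat w_t,\,v_t\cdots v_{t+k-1}),\qquad t\ge0,$$

*where $\hat w_t$ is formed from $\hat y$ and $v$ as in (1). Any two solutions with the same input converge to each other exponentially. If $\hat w_0=w\in A$ and $\hat y_i=y_c(w,v_0\cdots v_{i-1})$ for $0<i<k$, the simulation error never exceeds $\bar r/(1-\gamma\lambda^k)$.*

**Proof.** By Theorem 3(ii), the right side is $\gamma\lambda^k$-Lipschitz in $\hat w_t$, which gives the first claim. The errors $e_t$ vanish for $t\le0$ and are at most $\bar r$ for $t<k$. They satisfy $e_{t+k}\le\bar r+\gamma\lambda^k\max_{0\le l<n_y}e_{t-l}$, and the bound follows by induction. □

## 6. Experiment length

Let $\mathscr F_0=\{f\in\mathscr F:f(0,0)=0\}$. The plant belongs to $\mathscr F_0$ and starts at rest, $w_0=0$. Inputs are known exactly and outputs are measured within $\varepsilon$.

An *$R$-round experiment* applies $R$ words one after another and then returns an estimate. Each word, including its length, is a measurable function of the earlier measurements and of a random seed. The case $R=1$ covers all open-loop inputs, such as white noise and multisines. The experiment *succeeds* if

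$$|\hat y(0,v)-y_{f_o}(0,v)|\le\delta\qquad\text{for every word }v.$$

**Definition 4 (Experiment length).** $T_R(\delta,\varepsilon)$ is the least $T$ for which some $R$-round experiment of total length at most $T$ succeeds with probability at least $3/4$, for every $f_o\in\mathscr F_0$ and every admissible noise. $T_\infty(\delta,\varepsilon)$ is defined in the same way, with no limit on the number of rounds.

Write $L=\ln(1/\delta)$ and $a=\ln(1/\lambda)$. All constants, including those in $O(\cdot)$, depend only on $\gamma,\beta,\lambda,n_y,n_u,m$.

**Theorem 5.** *There are $c,K,\delta_0>0$ such that the following holds for $0<\delta\le\delta_0$ and $0\le\varepsilon\le c\delta$.*

(i) *With no limit on the number of rounds,*

$$K^{-1}\delta^{-(n+m)}\le T_\infty(\delta,\varepsilon)\le K\delta^{-(n+m)}L.$$

(ii) *If $n_u\ge1$, then for every $R\ge1$,*

$$-KL\ \le\ \ln T_R(\delta,\varepsilon)-\frac{mL^2}{2aR}\ \le\ KL\Big(1+\frac{\ln L}{\sqrt R}\Big).$$

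*The upper bounds are attained by deterministic experiments that return $S_c$, with $r(0,v)\le\delta$ for all $v$.*

For $n_u\ge1$, part (ii) gives $T_R=T_1^{(1+o(1))/R}$ whenever $R=o(L)$. It also shows that $T_R$ is bounded by a power of $1/\delta$ exactly when $R$ is at least a constant multiple of $L$. The leading term does not depend on the order of the system.

The upper bounds are proved in Section 6.1 and the lower bounds in Section 6.2.

### 6.1. Design of the experiments

Let $w(v)$ be the regressor reached from rest by the word $v$, and let $A$ be the set of all these regressors. This set is invariant. By (10), it lies in the ball of radius $M$.

Put $\eta=2c\delta$. Choose $c$ so small that, by Theorem 4, a $5M\eta$-exciting record on $A$ gives $\bar r\le\delta$. It suffices to produce such a record.

Let $H=O(L)$ be the least positive integer with $CM\lambda^H\le\eta/2$. Since $\varepsilon\le\eta/2$, (10) gives the following fact.

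**(F)** If the input applied so far ends with a word $\omega$ of length at least $H$, then the true regressor is within $\eta/2$ of $w(\omega)$, and the measured regressor is within $\eta$ of $w(\omega)$.

Let $U_s\subset U$ be a grid with covering radius at most $s$ and at most $(1+1/s)^m$ points. Let $0^H$ be the word of $H$ zeros, and note that $w(0^H\omega)=w(\omega)$.

**Proof of the upper bound in (i).** Keep a list of words of length $H$, each with a label in $W$. Start with $0^H$, labelled $0$. For each listed word $\omega$ and each $u\in U_\eta$, apply $\omega u$ once and measure the final regressor $\tilde w$. If $\tilde w$ is more than $\eta$ away from all labels, add the last $H$ letters of $\omega u$ to the list, with label $\tilde w$.

The labels are $\eta$-separated and bounded, so the list has $O(\eta^{-n})$ entries. The procedure therefore stops after $O(H\eta^{-n-m})$ samples.

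By (F), the label of a listed word $\omega$ is within $\eta$ of $w(\omega)$. Hence, at the end, for each listed $\omega$ and each $u\in U_\eta$ there is a listed $\omega'$ with

$$\|w(\omega u)-w(\omega')\|\le3\eta.\tag{11}$$

Given a word $v$ of length $k$, round its letters to $U_\eta$ and call the result $v'$. By (10), $\|w(v)-w(v')\|\le M\eta$. Starting from $\omega_0=0^H$, apply (11) along $v'$ to obtain $\omega_1,\dots,\omega_k$. The points $w(\omega_i)$ follow the dynamics under $v'$, apart from a jump of at most $3\eta$ at each step. Removing the jumps one at a time and using (10),

$$\|w(v')-w(\omega_k)\|\le\sum_{i=1}^k3C\lambda^{k-i}\eta\le3M\eta.$$

By (F), every $u\in U_\eta$ has been applied at a regressor within $\eta/2$ of $w(\omega_k)$. The record is thus $5M\eta$-exciting. □

**Proof of the upper bound in (ii).** We may assume $R\le\lceil L\rceil$, because the bound for $R=\lceil L\rceil$ is $O(L)$ and serves for all larger $R$. Put

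$$\Lambda=\ln\frac M\eta,\qquad\Lambda_j=\Lambda\sqrt{j/R},\qquad\eta_j=Me^{-\Lambda_j},\qquad k_j=\Big\lceil\frac{\Lambda_j-\Lambda_{j-1}+\ln(5C)}a\Big\rceil.$$

Then $\Lambda=L+O(1)$, $\eta_0=M$, $\eta_R=\eta$, and $5C\lambda^{k_j}\eta_{j-1}\le\eta_j$. Let $\mathscr G_j$ be the set of words of length $k_j$ whose letter $i$ places before the last one, for $0\le i<k_j$, lies in the grid $U_s$ with $s=\eta_j\lambda^{-i}/(Ck_j)$.

Let $\mathscr L_0$ contain only the empty word. The rounds are as follows.

- In round $j<R$, apply $0^H\omega g$ for all $\omega\in\mathscr L_{j-1}$ and $g\in\mathscr G_j$. Let $\mathscr L_j$ be a maximal set of the words $\omega g$ whose measured final regressors are more than $\eta_j$ apart. Then $|\mathscr L_j|=O(\eta^{-n})$.
- In round $R$, apply $0^H\omega gu$ for all $\omega\in\mathscr L_{R-1}$, $g\in\mathscr G_R$ and $u\in U_\eta$.

We claim that, for $j<R$, every point of $A$ is within $5\eta_j$ of $w(\omega)$ for some $\omega\in\mathscr L_j$. This is clear for $j=0$. Assume it for $j-1$, where $j\le R$, and take a word $v$. After prefixing zeros, write $v=v'v''$ with $|v''|=k_j$. Choose $\omega\in\mathscr L_{j-1}$ for the point $w(v')$, and round $v''$ to $g\in\mathscr G_j$. By (10),

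$$\|w(v)-w(\omega g)\|\le5C\lambda^{k_j}\eta_{j-1}+C\sum_{i<k_j}\lambda^i\frac{\eta_j\lambda^{-i}}{Ck_j}\le2\eta_j.\tag{12}$$

For $j<R$, maximality and (F) give $\omega'\in\mathscr L_j$ with $\|w(\omega g)-w(\omega')\|\le\eta_j+2\eta\le3\eta_j$. This proves the claim. For $j=R$, (12) and (F) show that the record is $3\eta$-exciting, which is enough.

It remains to count samples. Each trial has length at most $H+\sum_jk_j+1=O(L)$. The total length $T$ therefore satisfies $\ln T\le O(L)+\max_j\ln|\mathscr G_j|$. Since $M\ge1$,

$$\ln|\mathscr G_j|\le mk_j\ln(2Ck_j)+m\sum_{i<k_j}\max(\Lambda_j-ai,0).$$

In the last sum, $O(1)$ indices have $\Lambda_j-ai<\Lambda_{j-1}$, and each contributes at most $\Lambda$. The other indices contribute at most

$$\Lambda+\frac1a\int_{\Lambda_{j-1}}^{\Lambda_j}s\,ds=\Lambda+\frac{\Lambda^2}{2aR}.$$

Together with $k_j=O(1+L/\sqrt R)$ and $\Lambda^2=L^2+O(L)$, this gives the bound. □

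### 6.2. Lower bounds

Both lower bounds use noise-free measurements. Put $\kappa=\min(1,\beta)$ and $\theta=\kappa\lambda^{\nu+1}$. In the functions below, $y$ denotes the first entry of $w$.

**Lemma 4.** *If $f(0,0)=0$ and*

$$|f(w,u)-f(w',u')|\le\max\{\lambda|y-y'|,\ \theta\|w-w'\|,\ \theta\|u-u'\|\},\tag{13}$$

*then $f\in\mathscr F_0$.*

**Proof.** Let $\|\cdot\|_*$ be the weighted maximum norm that gives weight $\lambda^l$ to the entry $y_{t-l}$ and weight $\kappa\lambda^{l-1}$ to the entry $u_{t-l}$. Then

$$|y|\le\|w\|_*\le\|w\|,\qquad\theta\|w\|\le\lambda\|w\|_*.$$

In one step, the weight of each retained entry is multiplied by $\lambda$. The new input enters with weight $\kappa$, and the new output obeys (13). Hence

$$\|w_{t+1}-w'_{t+1}\|_*\le\max\{\lambda\|w_t-w'_t\|_*,\ \kappa\|u_t-u'_t\|\}.$$

Iterating gives (2). □

**Proof of the lower bound in (i).** Let $f^0(w_t,u_t)$ be $\theta/2$ times the first component of $u_{t-n_u}$. From rest, this system can reach any pair $(w,u)$ in the box $[0,\theta/2]^{n_y}\times U^{n_u+1}$. The box contains $J\ge\mathrm{const}\cdot\delta^{-(n+m)}$ disjoint open cubes of half-side $s=10\delta/\theta$. For the cube with centre $\xi$, put

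$$f^\xi(w,u)=f^0(w,u)+\tfrac\theta2\max\{0,\ s-\|(w,u)-\xi\|\}.$$

By Lemma 4, $f^0$ and $f^\xi$ belong to $\mathscr F_0$.

Apply an input that drives $f^0$ to $\xi$ at time $t$. If the outputs of $f^0$ and $f^\xi$ differ by at most $2\delta$ up to time $t$, then at time $t+1$ they differ by at least $5\delta-2\theta\delta>2\delta$. So no estimate succeeds for both systems.

An experiment of length $T$ on $f^0$ visits at most $T$ cubes. Some cube is therefore visited with probability at most $T/J$. When that cube is not visited, the experiment on $f^\xi$ with the same seed gives the same data and the same estimate. The two success probabilities thus add up to at most $1+T/J$, and so $T\ge J/2$. □

**Proof of the lower bound in (ii).** We may assume $R\le L$, since otherwise the claim is trivial for large $K$.

*Step 1: a contracting lock.* Let $N$ be the largest integer with $\theta\lambda^N>4\delta$. Let $b$ be the least integer with $\lambda^b\le1/(2(N+2)^2)$. Then $N=L/a+O(1)$ and $b=O(\ln L)$, so $b<N-1$ for small $\delta$. Put $\tau_i=\lambda^i/2$.

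Draw a *key* $q_b,\dots,q_N$ of independent uniform points of $U$. Call it *separated* if the points $0,q_b,\dots,q_N$ are pairwise more than $\lambda^b$ apart. There are at most $(N+2)^2/2$ pairs, and each fails with probability at most $2\lambda^b$. The key is thus separated with probability at least $1/2$.

Let $u^-$ be the most recent input stored in $w$; this is where $n_u\ge1$ is used. Define

$$\begin{aligned}\varphi_b(w,u)&=\theta(\tau_b-\|u-q_b\|),\\ \varphi_i(w,u)&=\min\{\lambda y,\ \theta(\tau_i-\|u^--q_{i-1}\|),\ \theta(\tau_i-\|u-q_i\|)\},\qquad b<i\le N,\\ f_e&=\max\{0,\varphi_b,\dots,\varphi_e\},\qquad b\le e\le N.\end{aligned}$$

Condition (13) is preserved by minima and maxima. For a separated key $f_e(0,0)=0$, and so $f_e\in\mathscr F_0$.

Suppose the key is separated, and apply the word $q_b\cdots q_N$ from rest. By induction, the output of $f_N$ after the letter $q_i$ is at least $\theta\tau_i$. Its final output therefore exceeds $2\delta$. The final output of $f_{N-1}$ is $0$, because $\varphi_i(w,q_N)<0$ for $i<N$. Thus no estimate succeeds for both $f_{N-1}$ and $f_N$.

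*Step 2: unopened levels are invisible.* Say that an input *opens level $i$ at time $t$* if $t\ge i-b$ and

$$\|u_{t-i+l}-q_l\|<\tau_l\qquad\text{for all }b\le l\le i.$$

An input that opens a level has opened all lower levels earlier.

Fix a separated key and a trajectory of $f_e$ from rest. We claim that if $i\le e$ and $\varphi_i(w_t,u_t)>0$, then level $i$ is opened at time $t$. The proof is by induction on $t$, and the case $i=b$ is immediate.

If $i>b$, then $y_t>0$. So $t\ge1$ and $\varphi_{i'}(w_{t-1},u_{t-1})>0$ for some $i'\le e$. Both $q_{i'}$ and $q_{i-1}$ are within $\tau_b$ of $u_{t-1}$, and separation forces $i'=i-1$. By the induction hypothesis, level $i-1$ is opened at time $t-1$. Since also $\|u_t-q_i\|<\tau_i$, the claim follows.

Consequently, on an input that never opens level $i$, all the systems $f_e$ with $e\ge i$ have the same outputs.

*Step 3: each round advances only a limited distance.* Consider an $R$-round experiment of length at most $T$ that meets Definition 4. On data that no system of $\mathscr F_0$ can produce, extend it arbitrarily within the same length. Put

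$$e_j=\Big\lfloor\Big(b^2+\frac jR\big((N-1)^2-b^2\big)\Big)^{1/2}\Big\rfloor,\qquad0\le j\le R.$$

Then $e_0=b$, $e_R=N-1$, and

$$e_j^2-e_{j-1}^2\ge\frac{(N-1)^2-b^2}R-2N\ge\frac{L^2}{a^2R}-O(L).\tag{14}$$

Let $V_j$ be the whole input of the first $j$ rounds when the plant is $f_{e_{j-1}}$. Let $B_j$ be the event that $V_j$ opens level $e_j$. The word $V_j$ depends only on the seed and on the points $q_l$ with $l\le e_{j-1}$. Condition on these, and take a union bound over the at most $T$ possible opening times. This gives

$$\Pr(B_j)\le T\prod_{l=e_{j-1}+1}^{e_j}(2\tau_l)^m\le T\exp\Big(-\frac{ma}2(e_j^2-e_{j-1}^2)\Big).\tag{15}$$

Suppose that the key is separated and that no $B_j$ occurs. We show by induction on $j$ that the first $j$ rounds give the same data for all $f_e$ with $e\ge e_j$. This is trivial for $j=0$. If it holds for $j-1$, the same $j$th word is chosen for all $e\ge e_{j-1}$, so the input of the first $j$ rounds is $V_j$. As $V_j$ does not open level $e_j$, Step 2 gives the statement for $j$.

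For $j=R$, the systems $f_{N-1}$ and $f_N$ give the same data and hence the same estimate. By Step 1, the experiment fails for one of them.

On the other hand, for each separated key the experiment succeeds for both systems with probability at least $1/2$ over the seed. It follows that $\sum_j\Pr(B_j)\ge1/4$. By (14) and (15),

$$\ln T\ge\frac{mL^2}{2aR}-O(L)-\ln(4R).$$

Since $R\le L$, this completes the proof of Theorem 5. □

## 7. Summary of the identification process

1. Choose the regressor, the constants $\gamma,\beta,\lambda$ and the noise bounds.
2. Collect a record. If the input can be designed, use one of the experiments of Section 6.1.
3. Compute $D$ from the linear program of Lemma 2.
4. Check (9). If it fails, no system in $\mathscr S$ explains the data, and the constants must be enlarged.
5. Simulate (7). The model output is $h_c(z)$, and the guaranteed interval is $[\underline h(z),\overline h(z)]$. If a model in regression form is wanted, use Corollary 2.

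## 8. Examples

In both examples $n_y=m=1$, $n_u=0$, $\gamma=4$, $\beta=1$ and $\lambda=1/2$, and the data are exact. The one-step Lipschitz bounds implied by (2) are $2$ in $y$ and $1$ in $u$.

### 8.1. Example 1: instability of the one-step estimate

Let $y_{t+1}=-y_t/2$ with zero input. For any $s>0$, record single transitions from the points $\pm s,\pm3s,\dots$ of a finite grid. The one-step central estimate equals $-2y$ for $|y|\le s/4$, and $-(s/2)\operatorname{sign}y$ for $s/4\le|y|\le s$. Its equilibrium is repelling and it has the periodic orbit $\pm s/2$, however fine the grid is.

Now join the same transitions into one record, with large $\sigma_t$ at the breaks. By Theorem 3, the resulting model $S_c$ contracts at rate $1/2$.

### 8.2. Example 2: bounds over a long horizon

Let $y_{t+1}=u_t$. The inputs $0,1,1,0$ produce the record $y=0,0,1,1,0$. Times with equal outputs have $D_{st}=0$, and the last line of (6) gives $D_{12}\le1$. Since the matrix $|y_s-y_t|$ lies in $\mathscr P$, it follows that $D_{st}=|y_s-y_t|$. The data have reduced the prior distance bound by a factor of four.

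The state of (7) has only two distinct coordinates, $z^{(0)}$ and $z^{(1)}$, one for each recorded output value. If $\mu$ is their minimum, the next state is

$$z^{(0)}=\mu/2+u,\qquad z^{(1)}=\mu/2+1-u,$$

and the next output interval is $u\pm\mu/2$. The central model therefore reproduces the system for every input in $[0,1]$.

From rest, apply the input $1/2,1,1,\dots$. The optimal half-width at time $k\ge2$ is $2^{-k}$. The one-step bounds are $u\pm2\operatorname{dist}(y,\{0,1\})$, and iterating them gives the half-width $2^{k-2}$.

## 9. Conclusions

For contracting systems with known constants and unrestricted state space, the worst-case simulation problem has an exact solution that is computable in polynomial time. The optimal model satisfies the prior assumptions, so requiring stability costs no guaranteed accuracy.

For contracting regression systems started at rest and measured with small noise, the same model attains the shortest experiment length up to the factors stated in Theorem 5. When the regressor contains a past input, low order does not reduce the leading exponent of the open-loop length. Polynomial length then requires, and is achieved by, logarithmically many redesigns of the input.

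Three questions remain open: the exact radius of information for the smaller class $\mathscr F$, the necessity of the logarithmic factor in Theorem 5(i), and the number of rounds needed when higher derivatives of $f_o$ are also bounded.
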